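# SAMPLE COMPLEXITY OF STOCHASTIC MULTIOBJECTIVE PROGRAMS WITH A STRONGLY MONOTONE VARIATIONAL INEQUALITY CONSTRAINT: THE PRICE OF ASYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to solve a stochastic multiobjective program constrained by a parametric variational inequality. The decision lies in the unit simplex of $\mathbb R^n$, there are at most $n$ bounded Lipschitz objectives, and the variational inequality is posed on a fixed convex set of arbitrary dimension. In every scenario the operator is affine in the decision, bounded by 1 and 1-strongly monotone. Its Jacobian has norm at most $\kappa$ and skew part of norm at most $\alpha\le\kappa$. For small $\varepsilon$, every method needs at least of order
$$\varepsilon^{-2}\log\binom{n+k}{k},\qquad k=\big\lceil\min\{\kappa,1/\varepsilon\}+\min\{\alpha,1/\varepsilon\}^2\big\rceil,$$
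samples in the worst case to find one decision with expected weak Pareto gap $\varepsilon$. Sample average approximation attains this bound up to an absolute constant if $\kappa\le\alpha^2+1/\varepsilon$ or $\alpha\ge1/\varepsilon$, and up to a factor $O(\log^5(1/\varepsilon))$ otherwise. In particular, for $n\ge\varepsilon^{-3}$ and $\kappa\le1/\varepsilon$, the sample size is linear in $\kappa$ for bilevel programs and quadratic in $\kappa$ for general equilibrium constraints.

*Mathematics Subject Classification.* Primary: 90C15, 90C29; Secondary: 90C33, 62C20.

*Key words and phrases.* Sample average approximation, equilibrium constraints, weakly Pareto solutions, minimax lower bounds, condition number.

## 1. Introduction

Let $\Delta$ be the unit simplex of $\mathbb R^n$, $n\ge2$, and let $\Gamma\subset\mathbb R^m$ be nonempty, compact and convex. This paper concerns the problem
$$
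\begin{aligned}
\min\quad&\mathbb E[\phi(x,y,\xi)]\\
\text{s.t.}\quad&x\in\Delta,\quad y\in\Gamma,\quad\langle\mathbb E[F(x,y,\xi)],z-y\rangle\ge0\quad\forall z\in\Gamma,
\end{aligned}\tag{P}
$$
where $\phi=(\phi_1,\dots,\phi_l)$ and $F(x,y,\xi)=\sum_{i=1}^nx_iF_i(y,\xi)$. Replacing both expectations by averages over an iid sample $\xi^1,\dots,\xi^N$ gives the sample average approximation (SAA) problem, denoted by (SAA-P).

For example, a firm divides a budget among $n$ activities, the market settles at an equilibrium $y$, and the firm judges the outcome by several criteria. If the cross effects in the market are symmetric, then $F$ is a gradient in $y$ and (P) is a bilevel program. We ask how much more data the firm needs when they are not.

Consistency of SAA under equilibrium constraints was studied in [2], [20]. Pang, Meng and Wang [12] considered a multiobjective model containing (P), in which $\Gamma$ may also be defined by expectations. They studied the convergence of stationary points, of the equilibrium mapping [12, Proposition 9] and of weakly Pareto solutions [12, Theorem 3.7], without rates. Our aim is to find how far the last two statements can be made quantitative.

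The classical sample size estimates [15], [19] use coverings and depend on the dimension. Dimension-free estimates are known for a single strongly convex program [14], and logarithmic ones for budget-constrained programs without an equilibrium constraint [3]. Among the closest results are [7], which gives uniform upper bounds for bilevel programs whose lower level lies in a reproducing kernel Hilbert space, and [18], which gives upper and lower bounds for estimating Pareto points one weight at a time. The bounds in [5], [11], [21] count calls to local oracles. Here each sample reveals the whole scenario, and computation is unrestricted.

We assume that each $F_i(\cdot,\xi)$ is bounded by 1 and 1-strongly monotone, with Jacobian of norm at most $\kappa$ and skew part of norm at most $\alpha$. Theorem 4.3 is a lower bound for all methods and all values of $n,\kappa,\alpha$. Theorem 3.3 shows that SAA attains it, with a polylogarithmic loss in one regime. For small $\varepsilon$, $n\ge\varepsilon^{-3}$ and $l\le n$ bounded Lipschitz objectives, the optimal worst-case sample sizes have the following orders.

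| | $\kappa\le1/\varepsilon$ | $\kappa>1/\varepsilon$ |
|---|---|---|
| bilevel programs ($\alpha=0$) | $\kappa\,\varepsilon^{-2}\log n$ | $\varepsilon^{-3}\log n$, up to $\log^5(1/\varepsilon)$ |
| general operators ($\alpha=\kappa$) | $\kappa^2\varepsilon^{-2}\log n$ | $\varepsilon^{-4}\log n$ |

For a fixed $x$, by contrast, $O(\varepsilon^{-2})$ samples locate the equilibrium whatever $\kappa$ and $\alpha$ are (Lemma 2.1). The separation therefore comes from optimizing over $x$. A difference between gradient operators and general monotone operators is familiar in iteration complexity [4]; the table shows that there is also a statistical one. Our hard instances are smooth and have no active lower-level constraint, so the constraint qualification and strict complementarity used in [12] do not remove them.

Section 2 collects the tools. Section 3 proves the upper bounds for (SAA-P). Section 4 constructs the examples and proves the lower bound.

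## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Positive absolute constants are denoted by $C$ or $c$ and may change from line to line. The Gaussian width of a set $T$ is $\mathcal W(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$, where $g$ is standard Gaussian. The vector $s=(s_1,\dots,s_N)$ consists of independent uniform signs.

For an integer $k\ge1$ put
$$H_k=\log\binom{n+k}{k},\qquad\Delta_k=\{x\in\Delta:\ kx\in\mathbb Z^n\}.$$
The number $e^{H_k}$ counts the nonnegative integer vectors in $\mathbb R^n$ with sum at most $k$. Hence $|\Delta_k|\le e^{H_k}$, the sequence $H_k$ increases, and $H_{k+k'}\le H_k+H_{k'}$. We also have $H_k\ge\max\{\log n,\log 3k\}$ and
$$k\log(1+n/k)\le H_k\le k\log\big(e(1+n/k)\big).\tag{1}$$
The bounds (1) remain true with $n$ and $k$ interchanged.

For $G:\Gamma\to\mathbb R^m$ let
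$$d_G(y,z)=\langle G(y)-G(z),y-z\rangle.$$
A family $G=(G_1,\dots,G_n)$ of continuous mappings is *admissible* if $|G_i|\le1$ and $d_{G_i}(y,z)\ge|y-z|^2$ on $\Gamma$. This forces $\operatorname{diam}\Gamma\le2$. Put $G_x=\sum_ix_iG_i$, and let $y_G(x)$ be the unique solution of the variational inequality for $G_x$ on $\Gamma$.

**Lemma 2.1.** *Let $G,G'$ be admissible, $a=y_G(x)$ and $a'=y_{G'}(x')$. Then*
$$|a-a'|^2\le d_{G_x}(a,a')\le|G_x(a')-G'_{x'}(a')|^2.$$

*Proof.* The two variational inequalities give $d_{G_x}(a,a')\le\langle G'_{x'}(a')-G_x(a'),a-a'\rangle$. Now use $|a-a'|\le d_{G_x}(a,a')^{1/2}$. ∎

The next lemma applies Maurey's sampling argument [13]. A related sampling of objectives appears in [6].

**Lemma 2.2.** *Let $G$ be admissible and $x\in\Delta$. Let $I_1,I_2,\dots$ be iid indices with law $x$, and put $x^{(h)}=h^{-1}\sum_{t\le h}e_{I_t}\in\Delta_h$ and $a_h=y_G(x^{(h)})$. For $h\le k$,*
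$$\mathbb E|a_h-y_G(x)|^2\le\frac1h,\qquad\mathbb E|a_h-a_k|^2\le\mathbb E\,d_{G_{I_1}}(a_h,a_k)\le\frac1h.$$

*Proof.* An average of $h$ vectors of norm at most 1, drawn with or without replacement, has variance at most $1/h$. The first bound thus follows from Lemma 2.1. By symmetry in $I_1,\dots,I_h$ and the same lemma,
$$\mathbb E\,d_{G_{I_1}}(a_h,a_k)=\mathbb E\,d_{G_{x^{(h)}}}(a_h,a_k)\le\mathbb E|G_{x^{(h)}}(a_k)-G_{x^{(k)}}(a_k)|^2.$$
Given $x^{(k)}$, the point $a_k$ is fixed and the first $h$ indices are drawn without replacement. ∎

The skew part of the Jacobian enters through two inequalities. The second is an approximate form of cyclic monotonicity.

**Lemma 2.3.** *Let $G$ be a $C^1$ mapping near $\Gamma$ whose Jacobian $J$ satisfies, on $\Gamma$,*
$$\langle Ju,u\rangle\ge|u|^2\ \ \forall u,\qquad\|J\|\le\kappa,\qquad\tfrac12\|J-J^T\|\le\alpha.\tag{2}$$
*Write $d=d_G$. For all $a,a',b,b'\in\Gamma$,*

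(i) $|G(b)-G(b')|^2\le2(\kappa+\alpha^2)\,d(b,b')$;

(ii) $|\langle G(b)-G(b'),a'-a\rangle|\le d(b,a)+d(b,a')+d(b',a)+d(b',a')+\alpha|a'-a|\,(|b-a|+|b'-a|)$.

*Proof.* (i) Let $u=b-b'$. Averaging $J$ over the segment gives $G(b)-G(b')=(S+K)u$, where $S$ is symmetric, $I\preceq S\preceq\kappa I$, and $K$ is skew with $\|K\|\le\alpha$. Then $|Su|^2\le\kappa\langle Su,u\rangle$, $|Ku|^2\le\alpha^2\langle Su,u\rangle$ and $\langle Su,u\rangle=d(b,b')$.

(ii) By Green's formula, the circulation of $G$ around a triangle $p,q,r$ is at most $\alpha|q-p||r-p|$ in absolute value. The closed path $b\to a'\to b'\to a\to b$ is the sum of the triangles $a,b,a'$ and $a,a',b'$. Its circulation is therefore at most the last term in (ii).

By monotonicity, the integral from $p$ to $q$ is at least $\langle G(p),q-p\rangle$. These four lower bounds add up to
$$\langle G(b)-G(b'),a'-a\rangle-d(b',a')-d(b,a).$$
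Interchanging $b$ and $b'$ gives the other sign. ∎

The following result combines [9, Theorem 3.5(a)] with the majorizing measure theorem [16], which bounds the $\gamma_2$ functional appearing there by the Gaussian width.

**Proposition 1.** *For a bounded set $\mathcal A$ of $m\times N$ matrices and $p\ge1$,*
$$\Big(\mathbb E\sup_{A\in\mathcal A}|As|^p\Big)^{1/p}\le C\Big(\mathcal W(\mathcal A)+\sup_{\mathcal A}\|A\|_F+\sqrt p\,\sup_{\mathcal A}\|A\|\Big).$$

We also use symmetrization, the Sudakov–Fernique comparison and the bounded differences inequality in their standard forms [10].

## 3. Sample complexity of the SAA problem

Fix $1\le\kappa\le\infty$ and $0\le\alpha\le\kappa$. All data are measurable in $\xi$.

**Assumption 3.1.** For every $\xi$:

(A1) each $F_i(\cdot,\xi)$ is $C^1$ near $\Gamma$, is bounded by 1 on $\Gamma$, and satisfies (2);

(A2) each $\phi_\nu(\cdot,\cdot,\xi)$ is 1-Lipschitz and bounded by 1 on $\Delta\times\Gamma$.

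Let $y(x)$ and $y_N(x)$ be the true and the SAA equilibrium, and let
$$\mathcal E(N)=\mathbb E\sup_{x\in\Delta}|y_N(x)-y(x)|.$$
The feasible set of (P) need not be convex, and distant decisions can be almost tied. We therefore measure a decision by the usual merit function [17],
$$\operatorname{gap}(x)=\max_{x'\in\Delta}\min_{1\le\nu\le l}\big[f_\nu(x)-f_\nu(x')\big],\qquad f_\nu(x)=\mathbb E[\phi_\nu(x,y(x),\xi)].$$
It is nonnegative, and it vanishes exactly when $(x,y(x))$ is a weakly Pareto solution.

### 3.1. A general bound

**Proposition 2.** *Under* (A1), *$\mathcal E(N)\le2k^{-1/2}+C\sqrt{H_k/N}$ for every integer $k\ge1$.*

*Proof.* Apply Lemma 2.2 to the true and the sample operators with the same indices. This gives
$$\sup_{x\in\Delta}|y_N(x)-y(x)|\le2k^{-1/2}+\max_{x\in\Delta_k}|y_N(x)-y(x)|.$$
By Lemma 2.1, each term of the maximum is at most the norm of the centered average of the vectors $F(x,y(x),\xi^j)$. This norm has mean at most $N^{-1/2}$ and bounded differences $2/N$. There are at most $e^{H_k}$ terms. ∎

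For finer bounds we compare the sample sizes $N$ and $2N$. Given $\xi^1,\dots,\xi^{2N}$ and $\omega\in[-1,1]^N$, define the admissible family
$$G_i^\omega=\frac1{2N}\sum_{j=1}^N\big[(1+\omega_j)F_i(\cdot,\xi^j)+(1-\omega_j)F_i(\cdot,\xi^{N+j})\big],$$
with solution mapping $y^\omega$. Exchanging $\xi^j$ and $\xi^{N+j}$ preserves the law of the sample, so
$$\mathcal D(N):=\mathbb E\sup_x|y_N(x)-y_{2N}(x)|=\mathbb E\,\mathbb E_s\sup_x|y^s(x)-y^0(x)|.$$
Proposition 2 shows that $\mathcal E(N)\to0$ as $N\to\infty$. Hence
$$\mathcal E(N)\le\sum_{t\ge0}\mathcal D(2^tN).\tag{3}$$

### 3.2. A bound in terms of the condition number

A *$k$-cell* is a nonempty set of all points of $\Delta$ sharing the same value of $(\lfloor kx_i\rfloor)_i$. There are at most $e^{H_k}$ cells. The next lemma is a nonlinear counterpart of the localized width bound for convex hulls [1]. Its proof uses disjoint translates in Gauss space, as does the usual proof of the dual Sudakov inequality [10, Section 3.3].

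**Lemma 3.1.** *Let $G$ be admissible, and let $\Psi_1,\dots,\Psi_n$ map $\Gamma$ into the unit ball of a Euclidean space, with*
$$|\Psi_i(y)-\Psi_i(z)|^2\le k\,d_{G_i}(y,z).$$
*Put $P(x)=\sum_ix_i\Psi_i(y_G(x))$. Then $\mathcal W(P(Q))\le C\sqrt{H_k}$ for every $k$-cell $Q$.*

*Proof.* Fix $y_0\in\Gamma$ and let $z(x)=(y_G(x)-y_0,\ P(x)/\sqrt k)$. Projections do not increase the width. It therefore suffices to prove $\mathcal W(T)\le C\sqrt{H_k/k}$ for each finite $T\subset z(Q)$.

For $z\in T$ choose $x\in Q$ with $z=z(x)$, write $y=y_G(x)$, and set
$$A_0(z)=(-2G_x(y),0),\qquad A_i(z)=\Big(2G_i(y)-(y-y_0),\ \frac{P(x)-2\Psi_i(y)}{\sqrt k}\Big).$$
Then $|A_i|\le5$ for $i\ge1$, and
$$z=-A_0(z)-\sum_{i=1}^nx_iA_i(z).\tag{4}$$
The mapping $A_0$ is monotone on $T$ by the variational inequality. The others are monotone because completing a square gives
$$\langle A_i(z)-A_i(z'),z-z'\rangle\ge2d_{G_i}(y,y')-|y-y'|^2-k^{-1}|\Psi_i(y)-\Psi_i(y')|^2\ge0.$$

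Let $K_z$ be the open cone of vectors $g$ for which $z$ is the unique maximizer of $\langle g,\cdot\rangle$ on $T$. These cones cover the space up to a null set. For fixed $i$ and $\lambda\ge0$, the translates $K_z+\lambda A_i(z)$ are disjoint. Indeed, if $g\in K_z$, $g'\in K_{z'}$ and $z\ne z'$, then
$$\langle g+\lambda A_i(z)-g'-\lambda A_i(z'),z-z'\rangle>0.$$
Let $z_g$ be the maximizer and $Z_i=-\langle g,A_i(z_g)\rangle$. Summing the Gaussian measures of the translates yields
$$\mathbb E\exp\big(\lambda Z_i-\tfrac12\lambda^2|A_i(z_g)|^2\big)\le1.$$
Thus $\mathbb EZ_i\le0$ for $i\ge0$, and $\mathbb P(Z_i>\tau)\le e^{-\tau^2/50}$ for $i\ge1$ and $\tau\ge0$.

Every $x\in Q$ has the form $\bar x+r$, where $\bar x\ge0$ is fixed, $0\le r_i\le1/k$ and $\sum_ir_i\le1$. By (4),
$$\mathcal W(T)\le\tau+\frac1k\sum_{i=1}^n\mathbb E(Z_i-\tau)_+\le\tau+\frac{7n}{k}e^{-\tau^2/50}.$$
Take $\tau^2=50\max\{0,\log(n/k)\}$ and use (1). ∎

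**Proposition 3.** *Under* (A1) *with $\kappa<\infty$, we have $\mathcal E(N)\le C\sqrt{H_k/N}$ for $k=\lceil2(\kappa+\alpha^2)\rceil$.*

*Proof.* Condition on the $2N$ samples. Let $\Psi_i(y)$ be the matrix with columns
$$\frac{F_i(y,\xi^j)-F_i(y,\xi^{N+j})}{2\sqrt N},\qquad j=1,\dots,N.\tag{5}$$
Then $\|\Psi_i\|_F\le1$, and Lemma 2.3(i) gives $\|\Psi_i(y)-\Psi_i(z)\|_F^2\le k\,d_{G_i^0}(y,z)$. So Lemma 3.1 applies with $G=G^0$. By Lemma 2.1,
$$|y^s(x)-y^0(x)|\le N^{-1/2}|P(x)s|.$$
Proposition 1 with $p=H_k$ bounds the $L_p$ norm of $\sup_{x\in Q}|P(x)s|$ by $C\sqrt{H_k}$ on each cell. Taking the maximum over at most $e^p$ cells costs a factor $e$. Hence $\mathcal D(N)\le C\sqrt{H_k/N}$, and (3) finishes the proof. ∎

### 3.3. A bound in terms of the skew part alone

When $\kappa$ is very large, we use Lemma 2.3(ii) instead. We first treat a change of weights in which no scenario loses more than half of its weight.

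**Lemma 3.2.** *Assume* (A1), *$0<\eta\le1/2$ and $\alpha\le1/\eta$. Let $k_0,k_1$ be the least powers of two with $k_0\ge\alpha^2+1/\eta$ and $k_1\ge2/\eta^2$. Let $\mathcal K$ be the set of powers of two in $[k_0,k_1]$, and suppose that*
$$N\ge|\mathcal K|^2H_{k_0}/\eta^2.\tag{6}$$
*Fix the $2N$ samples and $\omega\in[-1,1]^N$. Put $\sigma_j=(1-|\omega_j|)/2$ and $\omega_j'=\omega_j+\sigma_js_j$. Then*
$$\mathbb E_s\sup_x|y^{\omega'}(x)-y^\omega(x)|\le C\eta.$$

*Proof.* Write $G=G^\omega$, $G'=G^{\omega'}$, $d_i=d_{G_i}$ and $d_i'=d_{G_i'}$. Since $1\pm\omega_j'\ge(1\pm\omega_j)/2$, we have $d_i\le2d_i'$. Let $\Psi_i$ now be the matrix (5) with its $j$th column multiplied by $\sigma_j$. Then
$$R_i:=G_i'-G_i=N^{-1/2}\Psi_is.$$

*Step 1: a deterministic estimate.* Let $a,a',b,b'\in\Gamma$, $A=\Psi_i(b)-\Psi_i(b')$ and $u=a-a'$. Put
$$\delta_j=\langle F_i(b,\xi^j)-F_i(b',\xi^j),u\rangle,\qquad j\le2N.$$
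If $\pi_j$ is the weight of $\xi^j$ in $G$, then $|A^Tu|^2\le\sum_j\pi_j\delta_j^2$, because $\sigma_j^2\le1\pm\omega_j$. Each $|\delta_j|$ is bounded both by $2|u|$ and by Lemma 2.3(ii). We combine these through $\min\{p,q+r\}\le\sqrt{pq}+r$ and apply the triangle inequality in $L_2(\pi)$. This gives
$$
\begin{aligned}
|A^Tu|\le{}&\Big(2|u|\,\big[d_i(b,a)+d_i(b',a)+d_i(b,a')+d_i(b',a')\big]\Big)^{1/2}\\
&+\alpha|u|\,(|b-a|+|b'-a|).
\end{aligned}\tag{7}
$$

*Step 2: control of the signs.* We claim that there is a function $M=M(s)\ge1$ with $\mathbb E_sM^2\le C$ such that, for all $i$,
$$\sqrt N\,|R_i(b)|\le M\sqrt{H_{k_0}}\qquad\text{for }b\in y^\omega(\Delta_{k_0}),\tag{8}$$
and
$$\sqrt N\,|\langle R_i(b)-R_i(b'),u\rangle|\le M\big(|u|+\sqrt{H_h}\,|A^Tu|\big)\tag{9}$$
for all $h\in\mathcal K$, $b\in y^\omega(\Delta_h)$, $b'\in y^\omega(\Delta_{2h})$ and $u\in\mathbb R^m$.

For one triple $(i,b,b')$, inequality (9) holds with $|Bs|$ in place of $M$, where
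$$B=(I+H_hAA^T)^{-1/2}A.$$
Here $\|B\|_F\le1$ and $\|B\|\le H_h^{-1/2}$. At level $h$ there are at most $e^{4H_h}$ triples. By Proposition 1 for single matrices, the maximum of $|Bs|$ over these triples has $L_p$ norm at most $C$ for $p=3H_h$. It thus exceeds $Ct$ with probability at most $t^{-3H_h}$.

Since $H_h\ge\log3h$, these probabilities sum over $h\in\mathcal K$ to at most $2t^{-3}$ when $t\ge2$. The same argument with $B=\Psi_i(b)/\sqrt{H_{k_0}}$ handles (8). The claim follows.

*Step 3: chaining.* Fix $s$ and $x$, and let $a'=y^{\omega'}(x)$. Take $x^{(k)}$ and $a_k$ from Lemma 2.2 for the family $G$. In this step $\mathbb E$ refers to the random indices only. Put
$$D_k=\mathbb E\,d'_{I_1}(a_k,a'),\qquad T=\max\Big\{1,\ \max_{k\in\mathcal K}kD_k\Big\}.$$
Fix $k\in\mathcal K$ and let $u=a_k-a'$, so that $\mathbb E|u|^2\le D_k\le T/k$.

The variational inequalities give $\langle G_{x^{(k)}}(a_k),u\rangle\le0$ and $\langle G'_x(a'),u\rangle\ge0$. Using symmetry in $I_1,\dots,I_k$, we obtain
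$$
\begin{aligned}
D_k&\le\mathbb E\langle R_{I_1}(a_k),u\rangle+\mathbb E\langle G'_x(a')-G'_{x^{(k)}}(a'),u\rangle\\
&\le\mathbb E\langle R_{I_1}(a_k),u\rangle+\sqrt T/k.
\end{aligned}\tag{10}
$$
Expand
$$R_{I_1}(a_k)=R_{I_1}(a_{k_0})+\sum_{h\in\mathcal K,\ h<k}\big[R_{I_1}(a_{2h})-R_{I_1}(a_h)\big].$$
For the term with index $h$, apply (7) with $i=I_1$, $a=a_k$, $b=a_h$ and $b'=a_{2h}$. By Lemma 2.2 and $d_i\le2d_i'$, the square bracket in (7) has mean at most
$$\frac1h+\frac1{2h}+2D_h+2D_{2h}\le\frac{5T}h.$$
The Cauchy–Schwarz inequality and Lemma 2.2 now give
$$\mathbb E|A^Tu|\le CT^{3/4}\,\frac{k^{1/4}+\alpha}{\sqrt{hk}}\le CT^{3/4}\sqrt{\frac{k_0}{hk}},$$
where we used $k\le4/\eta^2$ and $k_0\ge\alpha^2+1/\eta$.

Subadditivity gives $H_h\le(h/k_0)H_{k_0}$. Hence (8), (9) and (6) imply
$$\mathbb E\langle R_{I_1}(a_k),u\rangle\le CM\,|\mathcal K|\,T^{3/4}\sqrt{\frac{H_{k_0}}{Nk}}\le\frac{CMT^{3/4}\eta}{\sqrt k}\le\frac{CMT^{3/4}}k.$$
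Insert this in (10) and maximize over $k$. We get $T\le CMT^{3/4}$, that is, $T\le CM^4$. Finally,
$$|a'-y^\omega(x)|\le\mathbb E|a'-a_{k_1}|+\mathbb E|a_{k_1}-y^\omega(x)|\le\frac{\sqrt T+1}{\sqrt{k_1}}\le CM^2\eta.$$
Since $M$ does not depend on $x$, the lemma follows. ∎

**Proposition 4.** *Assume* (A1), *$0<\varepsilon\le1/2$ and $\alpha\le1/\varepsilon$. Let $k=\lceil\alpha^2+1/\varepsilon\rceil$. If $N\ge C\varepsilon^{-2}H_k\log^5(1/\varepsilon)$, then $\mathcal E(N)\le C\varepsilon$.*

*Proof.* Start from $\omega^{(0)}=0$ and repeat the step $\omega\mapsto\omega'$ of Lemma 3.2 with fresh signs. The coordinates are independent bounded martingales. In one step, $1-|\omega_j|$ is halved for one choice of sign and multiplied by at most $3/2$ for the other. As $(\sqrt{1/2}+\sqrt{3/2})/2<0.97$,
$$\mathbb E\big(1-|\omega_j^{(t)}|\big)^{1/2}\le0.97^t.$$
The limit $\omega^{(\infty)}$ is therefore a vector of independent uniform signs, and
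$$\mathbb E|\omega_j^{(\infty)}-\omega_j^{(t)}|=\mathbb E\big[1-(\omega_j^{(t)})^2\big]\le2\cdot0.97^t.$$

Take $q=\lceil40\log(1/\varepsilon)\rceil$ and $\eta=\varepsilon/q$. Then $H_{k_0}\le2qH_k$ and $|\mathcal K|\le C\log(1/\varepsilon)$, so (6) holds. The first $q$ steps move the solution mapping by at most $C\varepsilon$ in expected uniform norm. By Lemma 2.1, the remaining displacement is at most $N^{-1}\sum_j|\omega_j^{(\infty)}-\omega_j^{(q)}|$, whose mean is at most $2\varepsilon$. Thus $\mathcal D(N)\le C\varepsilon$.

Halving $\varepsilon$ multiplies the required sample size by at most $2^8$. Hence $\mathcal D(2^tN)\le C\varepsilon2^{-\lfloor t/8\rfloor}$, and (3) applies. ∎

### 3.4. Accuracy of weakly Pareto solutions

Define
$$k_\varepsilon=\big\lceil\min\{\kappa,1/\varepsilon\}+\min\{\alpha,1/\varepsilon\}^2\big\rceil.$$
Let $\Lambda=1$ if $\kappa\le\alpha^2+1/\varepsilon$ or $\alpha\ge1/\varepsilon$, and let $\Lambda=\log^5(1/\varepsilon)$ otherwise.

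**Theorem 3.3.** *Let Assumption 3.1 hold and $0<\varepsilon\le1/2$. If*
$$N\ge C\,\frac{\Lambda H_{k_\varepsilon}+\log l}{\varepsilon^2},$$
*then $\mathcal E(N)\le\varepsilon$, and the set $E_W^N$ of weakly Pareto solutions of* (SAA-P) *satisfies*
$$\mathbb E\sup_{(x,y)\in E_W^N}\operatorname{gap}(x)\le\varepsilon.$$

*Proof.* We first obtain $\mathcal E(N)\le\varepsilon/4$, using the subadditivity of $H_k$ in each case.

- If $\alpha\ge1/\varepsilon$, apply Proposition 2 with $k=256k_\varepsilon$.
- If $\alpha<1/\varepsilon$ and $\kappa\le\alpha^2+1/\varepsilon$, then $\kappa+\alpha^2\le2k_\varepsilon$, and Proposition 3 applies.
- Otherwise $k_\varepsilon=\lceil\alpha^2+1/\varepsilon\rceil$. Apply Proposition 4 with a small constant multiple of $\varepsilon$.

Let $\Xi=\{(x,y(x)):x\in\Delta\}$. Use Lemma 3.1 with $k=1$, $G_i=\mathbb EF_i$ and $\Psi_i(y)=(e_i,y-y_0)/3$, where $y_0\in\Gamma$. The points of $\Delta$ other than its vertices form one dense cell, and $y(\cdot)$ is continuous. So $\mathcal W(\Xi)\le C\sqrt{H_1}$.

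Let $Z_\nu$ be the supremum over $\Xi$ of the absolute difference between the sample average of $\phi_\nu$ and its mean. By (A2), symmetrization and the Sudakov–Fernique comparison, $\mathbb EZ_\nu\le C(\mathcal W(\Xi)+1)/\sqrt N$. Bounded differences then give
$$\mathbb E\max_\nu Z_\nu\le C\sqrt{(H_1+\log l)/N}\le\varepsilon/4.$$

At $(x,y_N(x))$, each SAA objective differs from $f_\nu(x)$ by at most
$$Z:=\sup_x|y_N(x)-y(x)|+\max_\nu Z_\nu.$$
If $(x,y)\in E_W^N$, then for every $x'$ some SAA objective is no larger at $x$ than at $x'$. Hence $\operatorname{gap}(x)\le2Z$. ∎

## 4. Examples and the lower bound

A *rule* maps $\xi^1,\dots,\xi^N$ to a decision $\hat x\in\Delta$. It may be randomized, and it may use all the data of (P) except the law of $\xi$.

In each example $V$ is a finite set, $\xi\in\{-1,1\}^V$ and $0<\theta<1$. Under $\mathbb P_v$, the coordinates of $\xi$ are independent, $\xi_v$ has mean $\theta$, and the other coordinates have mean zero. Every objective equals the last coordinate $t$ of $y$. The first lemma is a standard testing argument.

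**Lemma 4.1.** *Let $|V|\ge2$, and let $U_v\subset\Delta$ be disjoint Borel sets such that, under $\mathbb P_v$, $\operatorname{gap}\ge c_0\theta$ outside $U_v$. If $2N\theta^2\le\log|V|$, then every rule has $\mathbb E_v\operatorname{gap}(\hat x)>c_0\theta/7$ for some $v$.*

*Proof.* The likelihood ratio of the sample with respect to uniform signs is $L_v=\prod_j(1+\theta\xi_v^j)$. Under uniform signs, $\mathbb EL_v^2=(1+\theta^2)^N\le|V|^{1/2}$. Therefore
$$\frac1{|V|}\sum_v\mathbb P_v(\hat x\in U_v)\le\frac{\mathbb E\max_vL_v}{|V|}\le\frac{(\sum_v\mathbb EL_v^2)^{1/2}}{|V|}\le|V|^{-1/4}<\frac67.\qquad∎$$

**Lemma 4.2.** *For every integer $k\ge1$ there is $V\subset\Delta$ with $H_k/72\le\log|V|\le n+k$ whose points are at mutual distance at least $(2k)^{-1/2}$.*

*Proof.* We use $r$ disjoint blocks of coordinates, each carrying mass $1/r$ in one of $q\ge2$ ways.

If $k\le n/2$, take $r=k$ blocks of size $q=\lfloor n/k\rfloor$, and place the mass of each block on one coordinate. If $k>n/2$, take $r=\lfloor n/2\rfloor$ blocks of size two, and use $q=1+\lfloor\sqrt{k/r}\rfloor$ equally spaced divisions of the mass, including the two extreme ones. In both cases, distinct choices in a block are at squared distance at least $2/(rk)$. Also $rq\le n+k$, and (1) gives $H_k\le12r\log q$.

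Take a maximal $q$-ary code of length $r$ with Hamming distance at least $r/4$. A Hamming ball of radius $r/4$ has at most $2^{0.82r}(q-1)^{r/4}\le q^{5r/6}$ points. So the code has between $q^{r/6}$ and $q^r$ words, and it defines the required set. ∎

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,2]$, $\psi=1$ on $[3,\infty)$, and $0<\psi'\le2$ on $(2,3)$. In Examples 2 and 3, $V$ comes from Lemma 4.2 and
$$\rho=\frac1{3\sqrt k},\qquad U_v=\{x\in\Delta:\ |x-v|<\rho\}.$$
The closed balls of radius $\rho$ about the points of $V$ are disjoint. The operators there are affine in $x$, so they have the required form with $F_i=F(e_i,\cdot,\cdot)$.

**Example 1 (condition number one).** Let $V=\{1,\dots,n\}$, $\Gamma=[-\frac12,\frac12]$ and $F_i(t,\xi)=t+\xi_i/2$. Assumption 3.1 holds for all $\kappa$ and $\alpha$. Under $\mathbb P_v$ the equilibrium is $t=-\theta x_v/2$. Thus $\operatorname{gap}\ge\theta/4$ outside $U_v=\{x:x_v>1/2\}$.

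**Example 2 (a symmetric operator).** Let $\delta=\rho^2/6=1/(54k)$ and assume $\theta<\delta$. Take $y=(z,t)\in\mathbb R^n\times\mathbb R$, $\Gamma=\{|z|\le2,\ |t|\le\delta\}$, and
$$F(x,y,\xi)=\Big(2(z-x)-\sum_{v}\psi_v\,(z-v),\ \ t+\sum_v\xi_v\psi_v\Big),$$
where
$$\psi_v=\psi(\gamma_v+\xi_vt/\delta),\qquad\gamma_v=4-|z-v|^2/(2\delta).$$

On $\Gamma$, the term $\psi_v$ vanishes unless $|z-v|<\rho$, so at most one $v$ contributes. The Jacobian is
$$\begin{pmatrix}(2-\psi_v)I&0\\0&1\end{pmatrix}+\frac{\psi'(\gamma_v+\xi_vt/\delta)}{\delta}\begin{pmatrix}v-z\\\xi_v\end{pmatrix}\begin{pmatrix}v-z\\\xi_v\end{pmatrix}^{T}.$$
It is symmetric, is at least $I$, and has norm at most $122k$. Moreover $|F|\le8$.

Under $\mathbb P_v$, the last component of $\mathbb EF$ equals
$$t+\frac12\sum_{v'}\big[\psi(\gamma_{v'}+t/\delta)-\psi(\gamma_{v'}-t/\delta)\big]+\frac\theta2\big[\psi(\gamma_v+t/\delta)+\psi(\gamma_v-t/\delta)\big].\tag{11}$$
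The second term is zero or has the sign of $t$. The third lies in $[0,\theta]$ and vanishes unless $|z-v|<\rho$. Since $\theta<\delta$, no equilibrium has $|t|=\delta$. None has $|z|=2$ either, because the first component there is $2(z-x)$ and $\langle z-x,z\rangle>0$. So the equilibrium is interior, and $\mathbb EF$ vanishes at it.

If $|z-v|<\rho$ at the equilibrium, the first component gives
$$x-v=\big(1-\tfrac12\mathbb E\psi_v\big)(z-v),$$
and hence $x\in U_v$. For $x\notin U_v$, expression (11) therefore forces $t=0$. For $x=v$, the equilibrium is $(v,-\theta)$.

Replace $F$ by $F(x,8y,\xi)/8$ and $\Gamma$ by $\Gamma/8$. Then Assumption 3.1 holds for every $\alpha$ whenever $\kappa\ge122k$, and $\operatorname{gap}\ge\theta/8$ outside $U_v$.

**Example 3 (a rotating operator).** We now hide the same number of alternatives in an operator whose Jacobian has norm only $O(\sqrt k)$. The noise acts by rotations. The use of many nearly orthogonal directions controlled by independent bits follows [8]. Assume $\theta\le\rho$.

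*A planar mapping.* Identify $\mathbb C$ with $\mathbb R^2$, and put $\chi(r)=L\,\psi(2+(r-1)/3)$. For $\sigma\in[-1,1]$ define
$$R_\sigma(\zeta)=\Big(\frac{\chi(|\zeta|)}{|\zeta|}+\mathrm i\sigma\psi(|\zeta|)\Big)\zeta.$$
This mapping is smooth and vanishes for $|\zeta|\le1$. With $r=|\zeta|$, its Jacobian in the polar frame is
$$\begin{pmatrix}\chi'&-\sigma\psi\\\sigma(\psi+r\psi')&\chi/r\end{pmatrix}.$$
Fix an absolute constant $L\ge1$ so large that $\chi'\chi/r\ge(r\psi')^2/4$ on $[2,3]$. Then every $R_\sigma$ is monotone, and its Jacobian is bounded by an absolute constant $L_1$.

*Many planes.* Let $\eta=\rho/(32L)$. Random sign vectors and Hoeffding's inequality provide unit vectors $u_v\in\mathbb R^D$, with $D\le Ck^2\log|V|$, such that $|\langle u_v,u_{v'}\rangle|\le\eta^2/2$ for $v\ne v'$. For $w\in\mathbb C^D$ put $w_v=u_v^Tw$ and
$$K(w,\xi)=\eta\sum_vR_{\xi_v}\Big(\frac{w_v}{\eta\rho}\Big)u_v.$$
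This mapping is monotone in $w$ and affine in $\xi$.

By Gershgorin's theorem, any collection of at most $1+2/\eta^2$ of the $u_v$ has a Gram matrix of norm at most 2. So if $|w|\le\rho$, at most $2/\eta^2$ indices satisfy $|w_v|>\eta\rho$. Only these contribute to the Jacobian of $K$, whose norm is consequently at most $2L_1/\rho$. Since $K(0,\xi)=0$, we also have $|K|\le2L_1$ on this ball.

*The operator.* Let $\beta(z)=\frac\rho2\psi(3-|z|/\rho)$. This function is smooth and 1-Lipschitz, equals $\rho/2$ at the origin, and vanishes for $|z|\ge\rho$. Take $y=(z,w,t)$, $\Gamma=\{|z|\le2,\ |w|\le\rho,\ |t|\le1\}$, and
$$F(x,y,\xi)=\Big(z-x,\ \ w+K(w,\xi)-\sum_v\beta(z-v)u_v,\ \ t-\frac{\langle\operatorname{Re}w,\operatorname{Im}w\rangle}\rho\Big).$$
The two nonzero off-diagonal blocks of its Jacobian $J$ have norm at most 1 on $\Gamma$. Thus, for $p=(p_1,p_2,p_3)$,
$$\langle Jp,p\rangle\ge|p|^2-|p_1||p_2|-|p_2||p_3|\ge|p|^2/4.$$
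Also $\|J\|\le C\sqrt k$ and $|F|\le L_2:=2L_1+5$.

*The equilibrium.* Under $\mathbb P_v$ we exhibit a zero of $\mathbb EF$ in the interior of $\Gamma$. It is then the unique equilibrium. Take $z=x$. If $x$ lies in none of the sets $U_{v'}$, take $w=0$ and $t=0$.

If $x\in U_{v'}$, let $\sigma=\mathbb E_v\xi_{v'}$. The strongly monotone equation
$$\zeta+\eta R_\sigma\big(\zeta/(\eta\rho)\big)=\beta(x-v')\tag{12}$$
has a unique solution, and $|\zeta|\le\rho/2$. Take $w=\zeta u_{v'}$ and $t=\operatorname{Re}\zeta\operatorname{Im}\zeta/\rho$. All other terms of $K$ vanish at this $w$, by near orthogonality, so this point is the required zero.

For $v'\ne v$ we have $\sigma=0$. Equation (12) is then invariant under conjugation, so $\zeta$ is real. Hence $t=0$ whenever $x\notin U_v$.

For $x=v$, put $\tau=\theta/\rho\le1$. Equation (12) gives $\rho/2\le2|\zeta|+\eta L$, so $|\zeta|\ge\rho/5>4\eta\rho$. It therefore reads
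$$(a+\mathrm i\tau)\zeta=\rho/2,\qquad a=1+\eta L/|\zeta|\in[1,2].$$
It follows that
$$t=-\frac{a\theta}{4(a^2+\tau^2)^2}\le-\frac\theta{100}.$$

Replace $F$ by $F(x,4L_2y,\xi)/L_2$ and $\Gamma$ by $\Gamma/(4L_2)$. The Jacobian becomes $4J$. Then Assumption 3.1 holds whenever $\kappa\ge\alpha\ge C\sqrt k$, and $\operatorname{gap}\ge\theta/(400L_2)$ outside $U_v$.

**Theorem 4.3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $n\ge2$, $l\ge1$, $1\le\kappa\le\infty$, $0\le\alpha\le\kappa$ and $0<\varepsilon\le\varepsilon_0$. If a rule using $N$ samples achieves $\mathbb E\operatorname{gap}(\hat x)\le\varepsilon$ for every problem satisfying Assumption 3.1, then*
$$N\ge\frac{c}{\varepsilon^2}\log\binom{n+k_\varepsilon}{k_\varepsilon}.$$
*The bound already holds for problems with $C^\infty$ data, deterministic linear objectives, equilibria in the interior of $\Gamma$, and $m\le Ck_\varepsilon^2(n+k_\varepsilon)$.*

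*Proof.* Let $c_0=1/(400L_2)$ and $\theta=7\varepsilon/c_0$, and choose $\varepsilon_0$ so that $\theta<1$. For a small absolute constant $c_1\le1$, put
$$k'=\lfloor c_1\min\{\kappa,1/\varepsilon\}\rfloor,\qquad k''=\lfloor c_1\min\{\alpha,1/\varepsilon\}^2\rfloor.$$
Example 1 always applies. If $k'\ge1$, then $122k'\le\kappa$ and $\theta<1/(54k')$, so Example 2 applies with $k=k'$. If $k''\ge1$, then $C\sqrt{k''}\le\alpha$ and $\theta\le1/(3\sqrt{k''})$, so Example 3 applies with $k=k''$.

In each case Lemma 4.1 forces $N>\log|V|/(2\theta^2)$. Thus $N\ge cH_k/\varepsilon^2$ for $k=\max\{1,k',k''\}$. Since $k_\varepsilon\le Ck$, subadditivity of $H_k$ completes the proof. ∎

If $n\ge\varepsilon^{-3}$, then $k_\varepsilon\le3n^{2/3}$, and (1) shows that $H_{k_\varepsilon}$ is of order $k_\varepsilon\log n$. Theorems 3.3 and 4.3 then give the table in Section 1.

**Remark.** Strict convexity of the objectives, assumed in [12, Theorem 3.7], does not help. Replace the objective $t$ in the rescaled examples by $t/2+(c_0\theta/8)|(x,y)|^2$. Since $|(x,y)|^2\le2$, (A2) still holds, and the gap outside $U_v$ is at least $c_0\theta/4$. Theorem 4.3 follows with other constants.

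**Remark.** The lower bound also applies to models that allow $\Gamma$ to be sampled, since they contain (P). The upper bounds are proved only for nonrandom $\Gamma$ and for global solutions of (SAA-P). We do not know whether the factor $\log^5(1/\varepsilon)$ can be removed when $\alpha<1/\varepsilon$ and $\kappa>\alpha^2+1/\varepsilon$.
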